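\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Edges, zeros and separability in covariance operators of random surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Separability is an assumption on second moments, and tests for it are applied to surfaces of any kind. We ask which surfaces can satisfy it. For random surfaces of bounded variation we show that a separable covariance operator forces all random edges to be parallel to the axes. The same holds if the covariance is a finite sum of separable terms, or if its separable expansion converges exponentially fast. Under a remainder condition on the variogram, the fastest convergence that is compatible with oblique edges is $\exp(-\Theta(j/\log j))$ for $j$ terms. We then turn to log-spectrograms with a Gaussian window, a standard example for tests of separability. The log-spectrogram of a real random signal has a separable covariance only if the signal is one fixed waveform with a random gain and a random, exponentially weighted delay. If the zeros of the spectrogram are random with bounded correlation functions, the fastest possible convergence is $\exp(-\Theta(\sqrt j))$, and white noise attains it. Neither stationarity nor normality is assumed.
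\end{abstract}

\section{Introduction}\label{sec1}

Images, space-time fields and time-frequency representations of sound are commonly modelled as random surfaces $\{X(s,t)\}_{(s,t)\in S\times T}$. The covariance kernel of such a surface has four arguments, and it is often simplified by the assumption of separability,
\begin{equation}\label{sep}
c(s,t,s',t')=c_1(s,s')\,c_2(t,t').
\end{equation}
A more flexible assumption is that a few products of this form approximate $c$ well [see \citet{TH}, \citet{MSP} and \citet{PR}].

Tests of \eqref{sep} for functional data were developed by \citet{APT} and \citet{CKR}. \citet{BD} measured separability by the squared Hilbert-Schmidt distance $D$ between the covariance operator and the set of separable operators, and derived a test that needs no distributional assumptions. \citet{DDK} gave confidence intervals for $D$, and recent work treats high-dimensional and stationary data [see \citet{MMR} and \citet{BDY}]. Both \citet{APT} and \citet{BD} applied their tests to smoothed log-spectrograms of speech, computed with a Gaussian window. \citet{PHCA} use \eqref{sep} as a working model for these data, and \citet{BD} rejected it for each of the five languages in the sample.

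One may wonder whether the hypothesis could have been true. Is there any non-trivial random signal whose log-spectrogram has $D=0$? More generally, which features of the sample paths are ruled out when the covariance is separable, or is well approximated by short separable sums?

The known consequences of \eqref{sep} mostly concern second order structure. \citet{Stein} pointed out that stationary separable kernels typically have ridges along the axes, and \citet{Rougier} represented separable processes, up to second order, as products. For stationary random sets the slopes of the covariance at the origin are directional perimeters [see \citet{Galerne}, who extends a formula of Matheron]. From this one can read off that a stationary random set satisfying \eqref{sep} has axis-parallel edges, which is the closest precursor of Theorem \ref{thm:edge} below. For explicit kernels such as $1/(x+y)$, rates of the form $\exp(-\kappa\sqrt j)$ for approximation by sums of products are classical [see \citet{Widom} and \citet{BH}]. We are not aware of lower bounds for separable approximation that follow from properties of the sample paths.

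In this paper we prove such bounds. Let $\sigma_1\ge\sigma_2\ge\dots$ be the coefficients, or scores, of the separable expansion of the covariance operator, so that $D=\sum_{j\ge2}\sigma_j^2$. We show that $\sigma_j^{1/j}\to1$ if $X$ has bounded variation and random edges that are not parallel to the axes, and also if $X$ is a log-spectrogram with random zeros. With mild additional regularity we obtain
$$
\sigma_j\ge \exp(-Kj/\log j)\qquad\text{and}\qquad \sigma_j\ge\exp(-K\sqrt j),
$$
respectively, and both bounds are optimal up to the value of $K$. We also find all random signals whose log-spectrogram has a covariance with finitely many separable terms, and all real signals with $D=0$.

Section \ref{sec2} contains the general lower bound and shows that it survives spline smoothing. Section \ref{sec3} treats surfaces with edges and Section \ref{sec4} treats log-spectrograms. Auxiliary results are proved in Appendix \ref{app}.

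\section{Separable expansions and a lower bound for their scores}\label{sec2}

Let $S\subset\R^p$ and $T\subset\R^q$ be bounded open sets, and let $X$ be a random element of $L^2(S\times T)$ with $\E\|X\|^2<\infty$, covariance operator $C$ and kernel $c$. We put $Y=X-\E X$. The letters $K$ and $\kappa$ denote positive constants that may depend on the model and may change from line to line. The Fourier transform is $\hat g(\tau)=\int g(v)e^{-i\tau\cdot v}dv$. The singular values $s_j(\cdot)$ of compact operators satisfy
\begin{equation}\label{weyl}
s_{j+l-1}(A+B)\le s_j(A)+s_l(B),\qquad s_j(UAV)\le\|U\|\,\|V\|\,s_j(A).
\end{equation}

\subsection{Scores and rectangular increments}

The operator $R=T_2(C,\cdot)$ of \citet{BD} maps $b\in L^2(T\times T)$ to
$$
(Rb)(s,s')=\int_T\int_Tc(s,t,s',t')\,b(t,t')\,dt\,dt'.
$$
Its singular value decomposition is the separable expansion
\begin{equation}\label{exp}
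c(s,t,s',t')=\sum_{j\ge1}\sigma_j\,a_j(s,s')\,b_j(t,t'),\qquad\sigma_j=s_j(R).
\end{equation}
The squared Hilbert-Schmidt distance from $C$ to the sums of $r$ separable operators is $\sum_{j>r}\sigma_j^2$, and $D$ is the case $r=1$ [see \citet{DDK} and \citet{MSP}]. The number of non-zero scores is called the degree of separability.

A \emph{cutoff} is a function $\chi(s,t)=\chi_1(s)\chi_2(t)$ with $\chi_1\in C_c^\infty(S)$ and $\chi_2\in C_c^\infty(T)$. Given a cutoff, we extend $Z=\chi Y$ by zero to $\R^{p+q}$ and define the variogram and the rectangular increment by
\begin{align*}
\gamma(k)&=\E\|Z(\cdot+k)-Z\|^2,\\
\square_{a,b}Z(s,t)&=Z(s+a,t+b)-Z(s+a,t)-Z(s,t+b)+Z(s,t).
\end{align*}
Expanding the square gives
\begin{equation}\label{box}
\E\|\square_{a,b}Z\|^2=2\gamma(a,0)+2\gamma(0,b)-\gamma(a,b)-\gamma(a,-b).
\end{equation}
For $h,u>0$ let
$$
m(h,u)=\av\,\E\|\square_{he,ue'}Z\|^2,
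$$
where $\av$ is the uniform average over unit vectors $e\in\R^p$ and $e'\in\R^q$. We consider the following conditions, in which $\alpha,\beta,\rho>0$.
\begin{itemize}
\item[(A1)] $m(h,u)\le K(hu)^{\alpha/2}e^{-\beta|\log(h/u)|}$ for $0<h,u\le1$.
\item[(A2)] $\eps^{-\alpha}m(\eps h,\eps u)\to m_0(h,u)>0$ as $\eps\to0$, for all $h,u>0$.
\item[(A3)] $|m(h,u)-m_0(h,u)|\le K\max(h,u)^{\alpha+\rho}$ for $0<h,u\le1$.
\end{itemize}
Under \eqref{sep} the function $m$ is a product of a function of $h$ and a function of $u$. Conditions (A1) and (A2) say instead that small scales in $s$ interact mainly with comparable scales in $t$. In logarithmic coordinates we set
$$
G(x,y)=e^{\alpha(x+y)/2}m(e^{-x},e^{-y}),\qquad g(v)=m_0(e^{-v/2},e^{v/2}),
$$
for $x,y\ge0$ and $v\in\R$. Then (A1) and (A2) yield
\begin{equation}\label{Gg}
0\le G(x,y)\le Ke^{-\beta|x-y|},\qquad \lim_{y\to\infty}G(y+v,y)=g(v),\qquad 0<g(v)\le Ke^{-\beta|v|}.
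\end{equation}
Thus $G$ is asymptotically a convolution kernel. The next two results, proved in Sections \ref{a1} and \ref{a2}, relate $G$ to the scores and show that the limiting convolution is non-negligible on a large set of frequencies.

\begin{prop}\label{prop:red}
Let $\mathcal G_\ell$ be the integral operator with kernel $G$ on $L^2(0,4\ell)$, and let $\lambda=2(p+q+2\alpha)$. Then $s_{j+2}(\mathcal G_\ell)\le Ke^{\lambda\ell}\sigma_j$ for all $j\ge1$ and $\ell\ge1$.
\end{prop}

\begin{prop}\label{prop:strip}
If $0<g(v)\le Ke^{-\beta|v|}$, then for all small $\theta>0$ the compact set $\Omega_\theta=\{\tau\in\R:|\hat g(\tau)|\ge\theta\}$ has Lebesgue measure $|\Omega_\theta|\ge\kappa\log\log(1/\theta)$.
\end{prop}

\begin{thm}\label{thm:main}
Suppose that (A1) and (A2) hold for some cutoff.
\begin{itemize}
\item[(a)] We have $\sigma_j^{1/j}\to1$. In particular all scores are positive.
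\item[(b)] If (A3) holds as well, then $\sigma_j\ge\exp(-Kj/\log j)$ for all $j\ge2$.
\item[(c)] If (A3) holds and $|\hat g(\tau)|\ge\kappa e^{-K|\tau|}$, then $\sigma_j\ge\exp(-K\sqrt j)$ for all $j\ge1$.
\end{itemize}
\end{thm}

\begin{proof}
Fix $\ell\ge1$ and a small $\theta>0$. The number of points of $\tau_0+(2\pi/\ell)\mathbb Z$ in $\Omega_\theta$, averaged over $\tau_0\in[0,2\pi/\ell)$, is $\ell|\Omega_\theta|/(2\pi)$. Hence one of these lattices has distinct points $\tau_1,\dots,\tau_n\in\Omega_\theta$ with $n\ge\ell|\Omega_\theta|/(2\pi)$.

For $b\in\mathbb Z$ let $U_b:\mathbb C^n\to L^2(\R)$ be the isometry that maps the $r$th unit vector to $\ell^{-1/2}e^{i\tau_rx}1_{[b\ell,(b+1)\ell)}(x)$, and let $\mathcal G$ denote convolution with $g$. By Fubini's theorem and orthogonality,
$$
\sum_{b\in\mathbb Z}U_b^*\,\mathcal G\,U_2=W_0:=\operatorname{diag}\big(\hat g(\tau_1),\dots,\hat g(\tau_n)\big).
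$$
By \eqref{Gg}, a term with $|b-2|\ge2$ has Hilbert-Schmidt norm at most $Ke^{-\beta(|b-2|-1)\ell}$. The matrix $W=(U_1+U_2+U_3)^*\mathcal G_\ell U_2$ therefore satisfies
$$
\|W-W_0\|_{HS}\le\eta_\ell:=3\Big(\int_{2\ell}^{3\ell}\!\!\int_\ell^{4\ell}|G(x,y)-g(x-y)|^2dx\,dy\Big)^{1/2}+Ke^{-\beta\ell}.
$$
At most $4\eta_\ell^2/\theta^2$ singular values of $W-W_0$ exceed $\theta/2$, and all $n$ singular values of $W_0$ are at least $\theta$. By \eqref{weyl} we get $3s_{j+2}(\mathcal G_\ell)\ge s_{j+2}(W)\ge\theta/2$ if $j+2\le n-4\eta_\ell^2/\theta^2$. Proposition \ref{prop:red} now gives
\begin{equation}\label{key}
\sigma_j\ge\kappa\,\theta\,e^{-\lambda\ell}\qquad\text{whenever}\qquad j+2\le\frac{\ell|\Omega_\theta|}{2\pi}-\frac{4\eta_\ell^2}{\theta^2},
\end{equation}
where $\kappa$ does not depend on $j$, $\ell$ or $\theta$.

For (a), note that $\int_{-y}^\infty|G(y+v,y)-g(v)|^2dv\to0$ as $y\to\infty$, by \eqref{Gg} and dominated convergence. Hence $\eta_\ell^2=o(\ell)$. Given $M>0$, use Proposition \ref{prop:strip} to fix $\theta$ with $|\Omega_\theta|\ge4\pi M$, and take $\ell=j/M$. The condition in \eqref{key} holds for large $j$, so $\liminf\sigma_j^{1/j}\ge e^{-\lambda/M}$. Since $M$ is arbitrary and the scores are bounded, (a) follows.

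The function $m_0$ is homogeneous of degree $\alpha$, so (A3) and \eqref{Gg} give
$$
|G(x,y)-g(x-y)|\le K\min\big\{e^{\alpha|x-y|/2-\rho\min(x,y)},\ e^{-\beta|x-y|}\big\}\le Ke^{-\rho'\min(x,y)}.
$$
The last step takes a weighted geometric mean, with $\rho'=2\beta\rho/(\alpha+2\beta)$. Consequently there is a $\delta>0$ with $\eta_\ell\le e^{-2\delta\ell}$ for large $\ell$. We choose $\theta=e^{-\delta\ell}$, so that $\eta_\ell/\theta\to0$. Proposition \ref{prop:strip} gives $|\Omega_\theta|\ge\kappa\log\ell$, and under the assumption of (c) we have $|\Omega_\theta|\ge\kappa\ell$. For a large constant $A$ and all large $j$, we may thus use \eqref{key} with $\ell=Aj/\log j$ in case (b) and with $\ell=A\sqrt j$ in case (c). The remaining scores are positive by (a), and are covered by increasing $K$.
\end{proof}

\subsection{Smoothed surfaces}

Surfaces are usually smoothed before they are analyzed. For a fixed $\omega>0$, the smoothing spline $\widetilde X$ that minimizes $\|\widetilde X-X\|^2+\omega\|\nabla^2\widetilde X\|^2$, where $\nabla^2$ is the Laplacian, satisfies $X=\widetilde X+\omega\nabla^2\nabla^2\widetilde X$. The following result, proved in Section \ref{a3}, shows that smoothing of this kind does not affect the lower bounds.

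\begin{prop}\label{prop:smooth}
Suppose that $X=P(\partial)\widetilde X$ in the sense of distributions, where $P$ is a deterministic polynomial and $\E\|\widetilde X\|^2<\infty$. Suppose also that the variogram of $X$ satisfies $\gamma(k)=O(|k|)$ for every cutoff. If $X$ satisfies the assumptions of one of the parts of Theorem \ref{thm:main}, then the conclusion of that part holds for the scores of $\widetilde X$.
\end{prop}

\section{Surfaces with edges}\label{sec3}

We use functions of bounded variation as a model for surfaces with edges [see \citet{AFP}]. Such a function $Z$ on a subset of $\R^{p+q}$ has a jump set $J_Z$. At each point of $J_Z$ there is a jump height $[Z]$ and a unit normal $\nu=(\nu_S,\nu_T)\in\R^p\times\R^q$. We write $\TV(Z)$ for the total variation and $\mathcal H$ for the Hausdorff measure of dimension $p+q-1$. Throughout this section we assume that
\begin{equation}\label{bv}
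\E\|X\|_{L^\infty}^2+\E\,\TV(X)^2<\infty .
\end{equation}
Then $Y$ and $Z=\chi Y$ satisfy the same condition. We say that $X$ has \emph{oblique edges} if, with positive probability,
$$
\mathcal H\big(\{x\in J_Y:\nu_S(x)\ne0\text{ and }\nu_T(x)\ne0\}\big)>0 .
$$
The definition refers to the centered surface, so an edge with deterministic position and height does not count.

\subsection{The directions of the edges}

The following formula is a directional version of Theorem 1.1 in \citet{Pol}. A short proof is included in Section \ref{a4}.

\begin{prop}\label{prop:jump}
Let $Z$ be a bounded, compactly supported function of bounded variation on $\R^{p+q}$. For every $k\in\R^{p+q}$ we have $\|Z(\cdot+k)-Z\|^2\le2|k|\,\|Z\|_{L^\infty}\TV(Z)$ and
$$
\lim_{\eps\downarrow0}\eps^{-1}\|Z(\cdot+\eps k)-Z\|^2=\int_{J_Z}[Z]^2\,|k\cdot\nu|\,d\mathcal H .
$$
\end{prop}

\begin{thm}\label{thm:edge}
If $X$ satisfies \eqref{bv} and has oblique edges, then $\sigma_j^{1/j}\to1$. In particular, oblique edges are impossible if $D=0$, if the degree of separability is finite, or if the scores decay exponentially.
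\end{thm}

\begin{proof}
Proposition \ref{prop:jump} gives $\gamma(k)\le K|k|$. Since $\E\|\square_{a,b}Z\|^2\le4\min\{\gamma(a,0),\gamma(0,b)\}$, we obtain $m(h,u)\le K\min(h,u)$. This is (A1) with $\alpha=1$ and $\beta=1/2$.

Next we insert the limit from Proposition \ref{prop:jump} in \eqref{box}. Dominated convergence and the identity $2|x|+2|y|-|x+y|-|x-y|=2\min(|x|,|y|)$ show that $\eps^{-1}m(\eps h,\eps u)$ converges to
$$
m_0(h,u)=2\,\E\int_{J_Y}\chi^2[Y]^2\,\av\min\big(h|e\cdot\nu_S|,\,u|e'\cdot\nu_T|\big)\,d\mathcal H .
$$
The average is positive wherever $\nu_S\ne0$ and $\nu_T\ne0$. Hence $m_0>0$ if $\chi$ equals one on a sufficiently large compact set, and Theorem \ref{thm:main}(a) applies.
\end{proof}

\begin{Remark}
For a piecewise smooth image with $D=0$, the theorem says that all random edges are horizontal or vertical. If $t\in\R$ is time, an edge is a front with normal speed $|\nu_T|/|\nu_S|$, and this speed must be zero or infinite. Edges of these two kinds do occur under separability, for example when $X(s,t)=X_1(s)X_2(t)$ with independent centered step processes $X_1$ and $X_2$.
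\end{Remark}

\subsection{The optimal rate}

We now assume in addition that for every cutoff there are a $\rho\in(0,1]$ and a function $\gamma_0$, positively homogeneous of degree one, such that
\begin{equation}\label{rem}
\gamma(k)=\gamma_0(k)+O(|k|^{1+\rho})\qquad\text{as }k\to0 .
\end{equation}
If the kernel is a function $c(k)$ of the lag, then
$$
\gamma(k)=2\|\chi\|^2\big(c(0)-c(k)\big)+c(k)\,\|\chi(\cdot+k)-\chi\|^2,
$$
so it suffices that $c(0)-c(k)$ has an expansion of the form \eqref{rem}.

\begin{thm}\label{thm:rate}
\begin{itemize}
\item[(a)] If $X$ satisfies \eqref{bv} and \eqref{rem} and has oblique edges, then $\sigma_j\ge\exp(-Kj/\log j)$ for all $j\ge2$.
\item[(b)] There is such a surface on $(0,1)^2$, with values $\pm1$ and exactly one straight edge, for which $\sigma_j\le K\exp(-\kappa j/\log j)$ for all $j\ge2$.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{box}, condition \eqref{rem} implies (A3) for the cutoff used in the proof of Theorem \ref{thm:edge}. So (a) follows from Theorem \ref{thm:main}(b).

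For (b) consider the real even function $\psi(w)=\int e^{iw\tau-\cosh\tau}d\tau$. Moving the contour to $\R\pm i$ shows that $|\psi(w)|\le Ke^{-|w|}$. Let $W$, $U$ and $\epsilon$ be independent, where $W$ has a density proportional to $\cosh(w/2)\psi(w)^2$, $U$ is uniform on $[0,2]$, and $\epsilon$ is a symmetric sign. Put
$$
X(s,t)=(-1)^{\lfloor As+\epsilon Bt+U\rfloor},\qquad A=\frac1{1+e^{-W}},\quad B=1-A .
$$
On the unit square the argument of the integer part ranges over an open interval of length one. So almost surely $X$ has exactly one edge, which is straight and oblique, and \eqref{bv} holds.

We have $\E X=0$ and $\E(-1)^{\lfloor v+U\rfloor+\lfloor v'+U\rfloor}=1-2|v-v'|$ for $|v-v'|\le1$. With $h=|s-s'|$ and $u=|t-t'|$ it follows that
$$
c=1-2\,\E|Ah+\epsilon Bu|=1-2h\,\E A-2u\,\E B+2\,\E\min(Ah,Bu).
$$
In particular \eqref{rem} holds. Now $\min(x,y)=\sqrt{xy}\,e^{-|\log(x/y)|/2}$, $A/B=e^W$ and $\sqrt{AB}=1/(2\cosh(W/2))$. The last term in $c$ is therefore a constant multiple of
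\begin{equation}\label{last}
\sqrt{hu}\;g_1(\log h-\log u),\qquad g_1=\psi^2*e^{-|\cdot|/2}.
\end{equation}
Clearly $g_1(v)\le Ke^{-|v|/2}$. Moreover
$$
\cosh\tau'+\cosh(\tau-\tau')=2\cosh(\tau/2)\cosh(\tau'-\tau/2)\ge\cosh(\tau/2)+\cosh(\tau'-\tau/2),
$$
and hence
$$
0\le\hat g_1(\tau)=\frac{2\pi}{\tau^2+1/4}\int e^{-\cosh\tau'-\cosh(\tau-\tau')}d\tau'\le Ke^{-\cosh(\tau/2)}.
$$

Let $L\ge2$ and $\tau_n=2\pi n/(3L)$. The Poisson summation formula reads
$$
\sum_{n\in\mathbb Z}g_1(v+3Ln)=\frac1{3L}\sum_{n\in\mathbb Z}\hat g_1(\tau_n)e^{i\tau_nv}.
$$
For $|v|\le L$ the left side is $g_1(v)+O(e^{-L})$. On the right, the terms with $|\tau_n|>2\log(4L)$ have $\cosh(\tau_n/2)\ge2L$, so together they contribute at most $Ke^{-L}L^{-1}\sum_ne^{-\cosh(\tau_n/2)/2}\le Ke^{-L}$. There remain $O(L\log L)$ terms. For $v=\log h-\log u$, each of them is a function of $h$ times a function of $u$.

We use the resulting approximation of \eqref{last} on the product set $\{h,u\ge e^{-L}\}$. Off this set \eqref{last} is $O(e^{-L/2})$, and we approximate it by zero. Thus $c$ is within $Ke^{-L/2}$, uniformly, of a sum of $O(L\log L)$ separable kernels. So $\sigma_j\le Ke^{-L/2}$ for $j\ge KL\log L$, which proves (b).
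\end{proof}

\begin{Remark}
The exponent $j/\log j$ is familiar from double exponential quadrature [see \citet{Sug}], and it has the same source. A non-zero bounded analytic function on a strip cannot decay faster than double exponentially. Here the strip comes from (A1), that is, from the bounded variation of the surface.
\end{Remark}

\section{Application to log-spectrograms}\label{sec4}

Let $f$ be a real or complex random tempered distribution that is almost surely non-zero. This includes square integrable signals, sampled signals and white noise. Its short-time Fourier transform with a Gaussian window, at frequency $s$ and time $t$, is
$$
V(s,t)=\int f(v)e^{-\pi(v-t)^2-2\pi isv}dv=e^{-\pi t^2}F(z),\qquad F(z)=\int f(v)e^{-\pi v^2+2\pi vz}dv,
$$
where $z=t-is$. Other window widths amount to a rescaling of the two axes. The function $F$ is entire, and it has order at most two because $V$ grows at most polynomially. It determines $f$, since $s\mapsto F(-is)$ is the Fourier transform of $f(v)e^{-\pi v^2}$.

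Let $S$ and $T$ be bounded open intervals. Throughout this section
$$
X=\log|V|^2\ \text{ on }S\times T,\qquad\E\|X\|^2<\infty .
$$
We identify $(s,t)$ with $z$ and write $\N$ for the measure that counts the zeros of $F$ in $S\times T$ with multiplicity. In the sense of distributions,
\begin{equation}\label{lap}
\nabla^2X=4\pi\N-4\pi,\qquad\nabla^2Y=4\pi(\N-\E\N).
\end{equation}

\subsection{Random zeros}

The proofs of the next two results are in Sections \ref{a5} and \ref{a6}. The first explains why no moment condition such as \eqref{bv} is needed here.

\begin{prop}\label{prop:mu}
For every cutoff, $\mu=\nabla^2Z$ is a finite signed measure of the form $\mu=4\pi\chi(\N-\E\N)+w$, where $w$ is a function with $\E\|w\|_{L^{3/2}}^2<\infty$. Its total mass satisfies $\E\,|\mu|(\R^2)^2<\infty$. Moreover $\gamma(k)\le K|k|$.
\end{prop}

\begin{prop}\label{prop:int}
For $\zeta=(\xi,\eta)\in\R^2$ let $\phi_{h,u}(\zeta)=4\pi^{-2}|\zeta|^{-4}\sin^2(h\xi/2)\sin^2(u\eta/2)$. Then $I(h,u):=\int\phi_{h,u}=hu\,g_2(\log(u/h))$, where
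$$
0<g_2(v)\le Ke^{-|v|/2},\qquad\hat g_2(\tau)=\frac1{2(1+\tau^2)\cosh(\pi\tau/2)} .
$$
\end{prop}

\begin{thm}\label{thm:zeros}
Suppose that $\N$ is not almost surely constant.
\begin{itemize}
\item[(a)] We have $\sigma_j^{1/j}\to1$.
\item[(b)] If the zeros in $S\times T$ are simple and have locally bounded one- and two-point correlation functions, then $\sigma_j\ge\exp(-K\sqrt j)$ for all $j\ge1$.
\item[(c)] Complex Gaussian white noise satisfies all of these assumptions, and its scores also satisfy $\sigma_j\le K\exp(-\kappa\sqrt j)$.
\end{itemize}
\end{thm}

\begin{proof}
We have $|\hat Z(\zeta)|=|\hat\mu(\zeta)|/|\zeta|^2$. Plancherel's theorem and a change of variables give
\begin{equation}\label{Q}
\frac{m(\eps h,\eps u)}{\eps^2}=Q_\eps(\mu):=\E\int\phi_{h,u}(\zeta)\,|\hat\mu(\zeta/\eps)|^2d\zeta=\E\iint\hat\phi_{h,u}\Big(\frac{z-z'}\eps\Big)\mu(dz)\mu(dz').
\end{equation}
Taking $\eps=1$ we find $m(h,u)\le I(h,u)\,\E\,|\mu|(\R^2)^2$. By Proposition \ref{prop:int}, (A1) holds with $\alpha=2$ and $\beta=1/2$.

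For (A2) we argue as in Wiener's lemma on the atoms of a measure. The last integrand in \eqref{Q} is bounded by $I(h,u)$ and equals $I(h,u)$ for $z=z'$. For $z\ne z'$ it tends to zero by the Riemann-Lebesgue lemma. Hence \eqref{Q} converges to $m_0(h,u)=\Lambda I(h,u)$, where
$$
\Lambda=\E\sum_z\mu(\{z\})^2=16\pi^2\,\E\sum_z\chi(z)^2\big(\N(\{z\})-\E\N(\{z\})\big)^2 .
$$
Suppose that $\Lambda=0$ along a sequence of cutoffs that exhausts $S\times T$. Then almost surely $\N(\{z\})=\E\N(\{z\})$ for all $z$. As $\N$ is purely atomic, it would be constant. So $\Lambda>0$ for some cutoff, and (a) follows from Theorem \ref{thm:main}(a).

For (b) we verify (A3). Write $\mu=\mu_1+w_1$ with $\mu_1=4\pi\chi\N$. Since $\E\N$ has a locally bounded density, $\E\|w_1\|_{L^{3/2}}^2<\infty$. For $h,u\le1$ we have $\phi_{h,u}\le K\min(1,|\zeta|^{-4})$, so the following bounds are uniform in $h,u,\eps\in(0,1]$. The inequalities of H\"older and Hausdorff-Young give
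$$
Q_\eps(w_1)\le\eps^{4/3}\|\phi_{h,u}\|_{L^3}\,\E\|\hat w_1\|_{L^3}^2\le K\eps^{4/3}.
$$
In $Q_\eps(\mu_1)$ the diagonal $z=z'$ contributes exactly $\Lambda I(h,u)$, because $\E\N$ has no atoms. The two-point function is bounded on the support of $\chi(z)\chi(z')$. By the Cauchy-Schwarz inequality, the pairs $z\ne z'$ therefore contribute at most $K\|\hat\phi_{h,u}(\cdot/\eps)\|_{L^2}\le K\eps$ in absolute value. Since $Q_\eps^{1/2}$ is a seminorm,
$$
|Q_\eps(\mu)-\Lambda I(h,u)|\le K\eps^{2/3}.
$$
Applied with $\max(h,u)=1$, this is (A3) with $\rho=2/3$. As $g=\Lambda g_2$, part (b) follows from Proposition \ref{prop:int} and Theorem \ref{thm:main}(c).

For complex white noise the zeros are those of the planar Gaussian analytic function. They are simple, and they have intensity one and a bounded two-point function [see \citet{BFC} and \citet{HKPV}]. The field $V$ is circular complex Gaussian with constant variance, and its correlation $\varrho$ at lag $(h,u)$ satisfies $|\varrho|^2=e^{-\pi(h^2+u^2)}$. Two such variables satisfy $\operatorname{Cov}(\log|V|^2,\log|V'|^2)=\sum_{n\ge1}|\varrho|^{2n}/n^2$ [see Section 3.5 in \citet{HKPV}]. Hence
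$$
c=\sum_{n\ge1}n^{-2}e^{-\pi nh^2}e^{-\pi nu^2}.
$$
Let $L\in\mathbb N$. The terms with $n\ge2^L$ sum to $O(2^{-L})$. For $2^r\le n<2^{r+1}$ with $0\le r<L$, write $n=n_r(1-\vartheta_n)$, where $n_r=3\cdot2^{r-1}$ and $|\vartheta_n|\le1/3$. Then
$$
e^{-\pi nh^2}=\sum_{l\ge0}\vartheta_n^l\,\pi_{r,l}(h),\qquad\pi_{r,l}(h)=e^{-\pi n_rh^2}\frac{(\pi n_rh^2)^l}{l!}\in[0,1].
$$
Keeping only $l<L$ changes $c$ by $O(3^{-L})$ and leaves the $L^2$ functions $\pi_{r,l}$ as first factors. Thus $\sigma_{L^2+1}\le K2^{-L}$, which proves (c).
\end{proof}

\subsection{Signals with a separable log-spectrogram}

Theorem \ref{thm:zeros} does not cover signals whose zeros in $S\times T$ are fixed or absent. The following classification needs no assumption on the zeros.

\begin{thm}\label{thm:class}
\begin{itemize}
\item[(a)] The degree of separability is finite if and only if almost surely $F(z)=F_0(z)\exp(A_0+A_1z+A_2z^2)$, with a deterministic entire function $F_0$ and complex random variables $A_0,A_1,A_2$.
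\item[(b)] If $f$ is real, then $D=0$ if and only if almost surely
\begin{equation}\label{form}
f(v)=A\,e^{2\pi Bv}f_0(v-B),
\end{equation}
with a deterministic signal $f_0$ and real random variables $A$ and $B$. In this case $X-\E X$ is an affine function of time and does not depend on the frequency.
\end{itemize}
\end{thm}

\begin{proof}
(a) If $F$ has the stated form, then $Y$ is a polynomial of degree at most two. So $c$ is a polynomial and has finite degree of separability.

Conversely, suppose that \eqref{exp} has $r<\infty$ non-zero terms. By Theorem \ref{thm:zeros}(a) the measure $\N$ is constant, and by \eqref{lap} the surface $Y$ is almost surely harmonic. Hence $(\partial_s^2+\partial_t^2)c=0$ in the sense of distributions. Choose $\tilde b_1,\dots,\tilde b_r\in C_c^\infty(T\times T)$ with $\langle b_j,\tilde b_l\rangle=\delta_{jl}$. Testing the equation against $\tilde b_l$ gives
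$$
\sigma_l\,\partial_s^2a_l=-\sum_{j\le r}\sigma_j\langle b_j,\partial_t^2\tilde b_l\rangle\,a_j .
$$
So $\partial_s^2$ maps the span of $a_1,\dots,a_r$ into itself, and there is a real polynomial $P\ne0$ with $P(\partial_s^2)c=0$. Then $\E\langle Y,P(\partial_s^2)\varphi\rangle^2=0$ for every test function $\varphi$. It follows that $P(\partial_s^2)Y=0$ almost surely.

Write $Y=\operatorname{Re}\Phi(z)$ with $\Phi$ holomorphic on the rectangle. The function $P(-d^2/dz^2)\Phi$ has real part zero and is therefore constant. As a solution of a linear differential equation with constant coefficients, $\Phi$ extends to an entire function.

Fix one realization $f_0$ with these properties, and denote the associated functions by $F_0$, $X_0$ and $\Phi_0$. For almost every other realization, $|F|=|F_0e^{(\Phi-\Phi_0)/2}|$ on the rectangle. The two entire functions in this equation then agree up to a constant factor. Hence $F$ and $F_0$ have the same zeros in the whole plane, with the same multiplicities. Both have order at most two, and Hadamard's factorization theorem gives the asserted form.

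(b) A substitution shows that the transform of $e^{2\pi Bv}f_0(v-B)$ is $e^{\pi B^2+2\pi Bz}F_0(z)$. So, after changing $A$, \eqref{form} is equivalent to $F=Ae^{2\pi Bz}F_0$. In that case $Y$ is an affine function of $t$ alone, and \eqref{sep} holds with $c_1\equiv1$.

Conversely, let $D=0$. The functions $F$ and $F_0$ are real on the real axis, so (a) gives $F=Ae^{2\pi Bz+\Gamma z^2}F_0$ with real $A$, $B$ and $\Gamma$. Thus
$$
X=X_0+\log A^2+4\pi Bt+2\Gamma(t^2-s^2).
$$
The range of $C$ is contained in the span of $1$, $t$ and $t^2-s^2$, and it contains $Y$ almost surely. By separability this range is spanned by products of a function of $s$ and a function of $t$. A function $x_0+x_1t+x_2(t^2-s^2)$ is such a product only if $x_2=0$. Hence $Y$ has no quadratic term, which means that $\Gamma$ is almost surely constant. If we choose $f_0$ again, among the realizations for which $\Gamma$ takes this value, we obtain $\Gamma=0$.
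\end{proof}

\begin{Remark}
It is the logarithm that destroys separability. For complex white noise the spectrogram $|V|^2$ itself has a covariance proportional to $e^{-\pi h^2}e^{-\pi u^2}$, which is separable. For its logarithm, Theorem \ref{thm:zeros} shows that the number of separable terms needed for accuracy $\eps$ is of exact order $\log^2(1/\eps)$.
\end{Remark}

\begin{Remark}
The statistic of \citet{BD} estimates a quantity $D_0\ge D$. Under the assumptions of their consistency result, their test therefore rejects with probability tending to one for the log-spectrograms of every real signal that is not of the form \eqref{form}. If the zeros are random, Propositions \ref{prop:smooth} and \ref{prop:mu} give the same conclusion after spline smoothing with a fixed penalty. For such data the size of $D$ is more informative than a test of $D=0$, which supports the approach of \citet{DDK}.

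Our results do not say that $D$ is large, and they concern surfaces on a continuous domain. The phonetic data were also discretized, smoothed with a data-driven penalty and registered in time [see \citet{PHCA}]. These three steps are not covered here.
\end{Remark}

\appendix
\section{Proofs of the auxiliary results}\label{app}

\subsection{Proof of Proposition \ref{prop:red}}\label{a1}

Define $\Pi_1:L^2(S\times S)\to L^2((0,1),h^{p-1}dh)$ by
$$
(\Pi_1a)(h)=\av\int\chi_1(s+he)\chi_1(s)\,a(s+he,s)\,ds .
$$
The Cauchy-Schwarz inequality and polar coordinates show that $\Pi_1$ is bounded. Define $\Pi_2$ in the same way with $T$, $q$ and $\chi_2$.

Let $r(k)=\E\langle Z(\cdot+k),Z\rangle$, so that $\gamma(k)=2r(0)-2r(k)$. By Fubini's theorem, $\av r(he,ue')$ is the kernel of $\Pi_1R\Pi_2^*$. By \eqref{box},
$$
m(h,u)=4\av r(he,ue')-4\av r(he,0)+4\big(r(0)-\av r(0,ue')\big).
$$
The last two terms are bounded kernels of rank at most one. So the operator $M$ with kernel $m$ between the two weighted spaces satisfies $s_{j+2}(M)\le K\sigma_j$, by \eqref{weyl}.

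Under the substitution $h=e^{-x}$, $u=e^{-y}$, the operator $M$ has the same singular values as the operator on $L^2(0,\infty)$ with kernel
$$
e^{-(p+\alpha)x/2}\,G(x,y)\,e^{-(q+\alpha)y/2}.
$$
We recover $\mathcal G_\ell$ by restricting to $(0,4\ell)$ and applying two multiplication operators, whose norms have product $e^{\lambda\ell}$. The assertion follows from \eqref{weyl}. \qed

\subsection{Proof of Proposition \ref{prop:strip}}\label{a2}

Let $b=\beta/2$. The function $\hat g$ is analytic in a neighborhood of the strip $0\le\operatorname{Im}\tau\le b$, and its modulus on the strip is at most some $B$. Moreover $\hat g(ib/2)=\int g(v)e^{bv/2}dv>0$. The function $\log(|\hat g|/B)$ is subharmonic and non-positive. The harmonic measure of the strip at $ib/2$ has density $(2b\cosh(\pi\tau/b))^{-1}$ on the real line. Dropping the contribution of the upper boundary, we obtain
$$
\int_\R\log\frac{B}{|\hat g(\tau)|}\,\frac{d\tau}{2b\cosh(\pi\tau/b)}\le\log\frac{B}{\hat g(ib/2)}<\infty .
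$$
Hence there is a $K_0>0$ such that $\int_0^L\log(B/|\hat g|)\,d\tau\le K_0e^{\pi L/b}$ for all $L>0$. For small $\theta$ define $L$ by $K_0e^{\pi L/b}=\log(B/\theta)$. By Markov's inequality, $[0,L]\setminus\Omega_\theta$ has measure at most one. Thus $|\Omega_\theta|\ge L-1\ge\kappa\log\log(1/\theta)$. \qed

\subsection{Proof of Proposition \ref{prop:smooth}}\label{a3}

Choose open sets $S'$ and $T'$ with compact closures in $S$ and $T$, such that $S'\times T'$ contains the support of the cutoff in Theorem \ref{thm:main}. That theorem applies to the scores $\sigma_j'$ of the restriction of $X$ to $S'\times T'$.

For small $\delta>0$, let $Y_\delta$ be the restriction to $S'\times T'$ of the convolution of $Y$ with a product mollifier of width $\delta$. The bound on the variogram, for a cutoff equal to one near the closure of $S'\times T'$, gives $\E\|Y_\delta-Y\|_{L^2(S'\times T')}^2\le K\delta$. So the two covariance operators differ by at most $K\delta^{1/2}$ in Hilbert-Schmidt norm.

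Let $P$ have $n$ monomials and degree $d$. Moving the derivatives onto the mollifier, we obtain $Y_\delta$ from $\widetilde X-\E\widetilde X$ by a sum of $n$ tensor products of operators, each of norm at most $K\delta^{-d}$. The covariance operator of $Y_\delta$ is then a sum of $n^2$ terms. By \eqref{weyl}, the $j$th score of each term is at most $K\delta^{-2d}\tilde\sigma_j$, where $\tilde\sigma_j$ are the scores of $\widetilde X$. Using \eqref{weyl} again,
$$
\sigma'_{n^2j}\le K_0\big(\delta^{1/2}+\delta^{-2d}\tilde\sigma_j\big).
$$
For large $j$ we may take $\delta^{1/2}=\sigma'_{n^2j}/(2K_0)$. This gives $\tilde\sigma_j\ge(\sigma'_{n^2j}/(2K_0))^{4d+1}$, and each of the three conclusions passes from $\sigma_j'$ to $\tilde\sigma_j$. \qed

\subsection{Proof of Proposition \ref{prop:jump}}\label{a4}

Let $v$ be a compactly supported function of bounded variation on $\R$ with derivative measure $v'$. Then
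$$
\eps^{-1}\int|v(x+\eps)-v(x)|^2dx=\iint\big(1-|y-y'|/\eps\big)_+\,v'(dy)\,v'(dy').
$$
The left side is at most $2\|v\|_{L^\infty}\TV(v)$. The right side converges to the sum of the squared jumps of $v$.

We may assume that $|k|=1$, and apply this to the restrictions of $Z$ to the lines parallel to $k$. Their total variations integrate to at most $\TV(Z)$, and on almost every line their jumps are those of $Z$ [see Theorems 3.103 and 3.108 in \citet{AFP}]. Integration over the lines gives the inequality. Dominated convergence and the area formula give the limit, because the projection of $J_Z$ along $k$ has Jacobian $|k\cdot\nu|$. \qed

\subsection{Proof of Proposition \ref{prop:mu}}\label{a5}

For a test function $\varphi\ge0$, the first equation in \eqref{lap} gives $4\pi\int\varphi\,d\N=\int X\nabla^2\varphi+4\pi\int\varphi$. Hence $\E\,\N(U)^2<\infty$ for every open set $U$ with compact closure in $S\times T$. Choose such a set containing the support of $\chi$.

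On $U$, the function $Y$ is the sum of the logarithmic potential of $1_U\nabla^2Y$ and a harmonic function. In the plane, $\log|z|$ is locally in $L^2$ and $1/|z|$ is locally in $L^{3/2}$. Together with the interior gradient estimate for harmonic functions this yields
$$
\|\nabla Y\|_{L^{3/2}(\operatorname{supp}\chi)}\le K\big(\|Y\|+\N(U)+\E\N(U)\big).
$$
The assertions about $\mu$ follow with $w=2\nabla\chi\cdot\nabla Y+Y\nabla^2\chi$. Finally $\E|\hat Z(\zeta)|^2\le K\min(1,|\zeta|^{-4})$ and $|e^{ik\cdot\zeta}-1|^2\le2|k||\zeta|$. Plancherel's theorem gives $\gamma(k)\le K|k|$. \qed

\subsection{Proof of Proposition \ref{prop:int}}\label{a6}

We use the formulas
$$
|\zeta|^{-4}=\int_0^\infty xe^{-x|\zeta|^2}dx,\qquad\int\sin^2(h\xi/2)e^{-x\xi^2}d\xi=\tfrac12\sqrt{\pi/x}\,\big(1-e^{-h^2/(4x)}\big).
$$
With the substitution $x=e^{-2y}/4$ they give
$$
I(h,u)=\frac1\pi\int_0^\infty\big(1-e^{-h^2/(4x)}\big)\big(1-e^{-u^2/(4x)}\big)dx=\frac{hu}{2\pi}\int\varphi(y+\log h)\,\varphi(y+\log u)\,dy,
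$$
where $\varphi(y)=e^{-y}(1-\exp(-e^{2y}))$. So $g_2(v)=(2\pi)^{-1}\int\varphi(y)\varphi(y+v)dy$. Since $0<\varphi(y)\le e^{-|y|}$, we have $0<g_2(v)\le(1+|v|)e^{-|v|}$. Furthermore
$$
\hat\varphi(\tau)=\frac12\int_0^\infty(1-e^{-x})\,x^{-(3+i\tau)/2}dx=-\frac12\,\Gamma\Big(-\frac{1+i\tau}2\Big).
$$
The formula for $\hat g_2=|\hat\varphi|^2/(2\pi)$ now follows from $|\Gamma(-\frac12+iy)|^2=\pi/\{(\frac14+y^2)\cosh(\pi y)\}$. \qed

\end{document}
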